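# Nearly optimal oracle inequalities for every bounded dictionary in fixed-design regression with power tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the smallest remainder that is possible in an oracle inequality with leading constant close to one, in fixed-design regression with independent power-tailed errors. For every bounded dictionary, we bound it from above and below by one functional, formed from local entropy and the supremum of a selector process. The upper bound requires symmetric errors, or centered errors with tail index above two. The lower bound applies to all estimators, for i.i.d. errors with a regular density such as the double Pareto or Student density. For leading constant $1+\delta$, the bounds agree up to an additive term of the order of the squared noise level, factors polynomial in $1/\delta$ in the remainder and the noise level, and a factor in $\delta$ of order $\log\log p$ for $p$ candidates, and at most $\log n$ for $n$ observations. Some dictionary-dependent loss is unavoidable for this functional. For candidates with two common values there is none, and the selector term is described by expectation thresholds.

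## 1. Introduction

Suppose that we observe
$$Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
with fixed design and independent errors. A dictionary $F$ of candidates for $f_0$ is given, for instance estimators computed from a separate training set. An oracle inequality bounds the excess risk of an estimator by $1+\delta$ times that of the best candidate, plus a remainder. We ask how small the remainder can be *for the given dictionary* when the errors have only power tails.

Mitchell and van de Geer [14] showed that the tails matter for least squares selection among $p$ candidates. Under a finite $s$-th moment, their remainder is of order $p^{2/s}/n$, in place of the light-tailed order $\log p/n$. They also gave a dictionary of $\sqrt n$ spikes on which least squares, with double Pareto errors, has excess risk $n^{-(s-1)/s}$. This leaves open which dictionaries are difficult, and whether the difficulty belongs to least squares or to the problem.

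For Gaussian errors, the complexity of a dictionary is measured by local entropy [10, 3, 16]. With i.i.d. design and moment conditions on the class, robust procedures recover Gaussian rates under finite variance [13, 11]. A fixed design is different, because two candidates may differ at only a few observations. Here upper bounds under moment conditions are given in [2] and [7], and the minimax rate for sparse vectors under power tails is found in [5]. We know of no earlier two-sided bound for a general dictionary.

We show that one further quantity is needed. Say that an observation is covered if its error is an outlier larger than the difference between two candidates at that point. Heavy tails are harmful when covered observations carry a share of order $\delta$ of the squared distance from a fixed candidate to some other one. If this does not occur, clipped comparisons of the candidates succeed. If it does occur, a signal can be hidden among the outliers, and every estimator fails.

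The second statement rests on the spread lemma from the theory of sunflowers and random graphs [1, 8]. We adapt its second moment proof, due to Mossel, Niles-Weed, Sun and Zadik [15], to additive noise. Our procedure combines testing over a net [10, 3], clipping [9, 4] and the $Q$-aggregation penalty [6]. Its clipping levels depend on the observation and on the pair being compared.

### 1.1. Notation

Functions are identified with their vectors of values, and $\|f\|^2:=\sum_i f_i^2$. Our risks are therefore $n$ times those in [14]. For $S\subset\{1,\dots,n\}$, the vector $f_S$ equals $f$ on $S$ and zero elsewhere.

The dictionary is a bounded set $F\subset\mathbf R^n$ of cardinality $2\le p\le\infty$. Nothing is assumed about $f_0$. We write
$$\mathcal E(f):=\|f-f_0\|^2,\qquad \mathcal E_*:=\inf_{f\in F}\mathcal E(f).$$
The optimal remainder is
$$R(\delta):=\inf_{\hat f}\ \sup_{f_0\in\mathbf R^n}\big\{\mathbf E\,\mathcal E(\hat f)-(1+\delta)\mathcal E_*\big\}.$$
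The infimum is over all estimators. They may take values outside $F$ and may use the error distribution.

Let $Q_0$ be the supremum of $h_i^2/h_j^2$ over $h\in F-F$ and $i,j$ with $h_j\neq0$, and put
$$Q:=\min\{Q_0,\ n,\ \log(2p)\}.$$
Positive constants $c,C$ depend only on the tail index $s$ and, where it appears, on the density $\varphi$ of Definition 2.1.

### 1.2. Goal

Section 3 defines a functional $\Phi(\delta,a)$ of the dictionary. Suppose that the errors are symmetric and have regular power tails of order $s$ and scale $\sigma$. Put $\ell:=\lceil1+\log Q\rceil$ and $\lambda:=C\delta^{-2-3/s}$. Theorems 4.1 and 5.1 give, for $0<\delta\le1/(16\ell)$,
$$c\,\delta\,\Phi(16\ell\delta,\ \sigma/\lambda)-\sigma^2\ \le\ R(\delta)\ \le\ \frac C\delta\,\Phi(2^{-14}\delta,\ \lambda\sigma).\tag{1}$$
The only loss that depends on the dictionary is $\ell$. It is at most $2+\log\log(2p)$, and equals one for $\{0,t\}$-valued candidates.

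The lower bound concerns leading constants close to one, as does the aim in [14] of showing that $\mathcal E(\hat f)/\mathcal E_*$ is close to one. It is not a bound on the minimax risk over $f_0\in F$.

### 1.3. Organization of the paper

Section 2 states the tail conditions and the spread inequality, and Section 3 defines $\Phi$. Sections 4 and 5 give the upper and lower bounds. Special cases are treated in Section 6, and Section 7 contains the proofs.

## 2. Power tails and a spread inequality

**Definition 2.1.** *The errors have power tails of order $s>0$ and scale $\sigma$ if they are independent and*
$$\mathbf P(|\epsilon_i|>x)\le(\sigma/x)^s\qquad\text{for all }x>0\text{ and all }i.\tag{2}$$
*They have regular power tails if they are i.i.d. with density $\sigma^{-1}\varphi(\cdot/\sigma)$, where $\log\varphi$ is Lipschitz and $\varphi(x)(1+|x|)^{1+s}$ is bounded away from zero and infinity.*

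Regular power tails imply (2) with scale $C\sigma$. Examples are the Student densities and the double Pareto density $\varphi(x)=\frac s2(1+|x|)^{-1-s}$ used in [14].

The next lemma says that a signal chosen from among the outliers of a weaker noise cannot be estimated, provided that its nonzero entries have comparable sizes. The rule by which it is chosen is arbitrary. Throughout, $U_1,\dots,U_n$ are i.i.d. uniform on $[0,1]$.

**Lemma 2.1.** *(Spread inequality) Let the errors have regular power tails with $\sigma=1$. Let $v$ be a bounded random vector, defined jointly with $(U_i)$, such that $\mathbf P(v=0)\ge1/2$. Assume that, for some $B\ge1$ and $0<\eta\le1$,*

(a) *$v_i^2\le Bv_j^2$ whenever $v_j\ne0$;*

(b) *$U_i<\eta\,(1\wedge|v_i|^{-s})$ whenever $v_i\neq0$.*

*Put $u_i:=\zeta_iv_i$, where the $\zeta_i$ are i.i.d. uniform on $[1,2]$, and $v,\zeta,\epsilon$ are independent. Then*
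$$\mathbf E\big\|\mathbf E(u\mid u+\epsilon)\big\|^2\le C\sqrt{B\eta}\ \mathbf E\|u\|^2 .$$

## 3. Entropy and covering by outliers

Let $N(r)$ be the largest number of points of $F$ that have mutual distances greater than $r/2$ and lie in a closed ball of radius $r$ centered in $F$. The usual entropy term is
$$\mathcal H(a):=\sup\{r^2:\ a^2\log N(r)\ge r^2\},\qquad\sup\emptyset:=0 .$$
It is finite, and at most $a^2\log p$.

**Definition 3.1.** *For $0<\delta\le1$ and $a>0$, the covered coordinates of a vector $h$ are*
$$V(h):=\Big\{i:\ U_i<\frac\delta{32}\Big(1\wedge\frac{a^s}{|h_i|^s}\Big)\Big\}.$$
*The selector term is*
$$\mathcal S(\delta,a):=\sup_{f\in F}\ \mathbf E\sup_{h\in F-f}\Big\{\frac1\delta\|h_{V(h)}\|^2-\|h\|^2\Big\},$$
*and we set*
$$\Phi(\delta,a):=a^2+\mathcal H(a)+\mathcal S(\delta,a).$$

The expression in braces is positive exactly when more than a share $\delta$ of $\|h\|^2$ is covered. The subtracted term is an offset in the sense of [12]. The expression is lower semicontinuous in $h$, so the inner supremum may be taken over a countable set.

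All three terms of $\Phi$ are nonnegative and nondecreasing in $a$. If $F$ is convex, contracting it towards one of its points gives $\Phi(\delta,\lambda a)\le\lambda^2\Phi(\delta,a)$ for $\lambda\geq1$. The changes of noise level in (1) then become multiplicative factors.

We need two maximal inequalities. The first is standard.

**Lemma 3.1.** *Let $r^2:=a^2+\mathcal H(a)$, and let $G(a)$ be a maximal subset of $F$ with mutual distances greater than $r$. Suppose that, for some $f\in F$ and $\mu>0$,*
$$\mathbf Ee^{\mu Z_g}\le\exp\big(-8\|g-f\|^2/a^2\big),\qquad g\in G(a).$$
*Then $\mathbf E\max_gZ_g\le2r^2/(\mu a^2)$.*

The set $G(a)$ is finite, and every point of $F$ is within distance $r$ of it.

For the second inequality, put $s_0:=1\wedge(s/2)$ and $K:=\min\{4n,\ 16s_0^{-1}\log(2p)\}$. The flat coordinates of $h$ are
$$I(h):=\{i:\ h_i^2\le\delta\|h\|^2/K\}.$$

**Lemma 3.2.** *For every $f\in F$,*
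$$\mathbf E\sup_{h\in F-f}\Big\{\frac1\delta\|h_{V(h)\cap I(h)}\|^2-\frac14\|h\|^2\Big\}\le\frac{3a^2}{\delta^2}.$$

In particular, if all coordinates of all differences are flat, then $\Phi(\delta,a)\le a^2(\log p+4\delta^{-2})$, whatever the tail index.

## 4. General dictionary, upper bounds

Assume (2), and that the errors are either symmetric, or centered with $s>2$. Fix $0<\delta\le2^{-14}$, and put
$$a:=C_0\,\sigma\,\delta^{-1/2-1/s},\qquad\bar a:=2a/\delta,\qquad G:=G(\bar a),$$
where $C_0$ is a sufficiently large constant depending on $s$.

Let $[x]_b$ be the projection of $x$ onto $[-b,b]$. For $16\sqrt\delta\le\nu\le1/2$, put $\beta:=16\delta/\nu$. For $g,g'\in G$ and $h:=g'-g$, define
$$T_\nu(g,g'):=2\sum_{i:\,h_i\neq0}h_i\Big[Y_i-\frac{g_i+g_i'}2\Big]_{b_i},$$
where
$$b_i:=\begin{cases}|h_i|/\beta&\text{if }|h_i|>a,\\ a/\beta&\text{if }|h_i|\le a\text{ (symmetric case)},\\ a^2/(\beta|h_i|)&\text{if }|h_i|\le a\text{ (centered case)}.\end{cases}$$
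Without clipping, $T_\nu$ would be the difference of the residual sums of squares. It is antisymmetric in $(g,g')$.

For a probability vector $w$ on $G$, write $f_w:=\sum_gw_gg$ and $\mathcal V(w):=\sum_gw_g\|g-f_w\|^2$. The *aggregate* is $\hat f:=f_{\hat w}$, where $\hat w$ minimizes the convex function $\max_{g'\in G}J(w,g')$, with
$$J(w,g'):=\sum_gw_gT_{1/2}(g,g')-\tfrac12\mathcal V(w)+\tfrac12\|f_w-g'\|^2 .$$
The *selected candidate* is
$$\tilde f:=\arg\min_{g\in G}\ \max_{g'\in G}\big\{T_\nu(g,g')-\nu\|g-g'\|^2\big\},\qquad\nu:=16\sqrt\delta .$$

**Theorem 4.1.** *Assume (2), with errors that are symmetric, or centered with $s>2$. For every bounded $F$, every $f_0$ and $0<\delta\le2^{-14}$,*
$$\mathbf E\,\mathcal E(\hat f)\le(1+322\delta)\,\mathcal E_*+\frac C\delta\,\Phi(\delta,\bar a)$$
*and*
$$\mathbf E\,\mathcal E(\tilde f)\le(1+C\sqrt\delta)\,\mathcal E_*+\frac C\delta\,\Phi(\delta,\bar a).$$

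## 5. General dictionary, lower bounds

Our main theorem is the converse.

**Theorem 5.1.** *Let the errors have regular power tails of order $s>0$ and scale $\sigma$. Let $F$ be bounded, let $0<\delta\le1$, and let $\ell\ge1$ be any integer. If*
$$a\le c\,\sigma\,\frac\delta\ell\Big(\frac{\delta^3}{\ell^2Q^{1/\ell}}\Big)^{1/s},\tag{3}$$
*then*
$$\Phi(\delta,a)\le\frac C\delta\Big\{R\Big(\frac\delta{16\ell}\Big)+\sigma^2\Big\}.$$

The choice $\ell=\lceil1+\log Q\rceil$ makes $Q^{1/\ell}\le e$ and gives (1). Keeping $\ell$ fixed instead yields a criterion for asymptotic optimality.

**Corollary 5.1.** *(Asymptotics) Let the errors be symmetric with regular power tails and a fixed $\varphi$. Let $F_n$ be bounded dictionaries, and let $e_n\to\infty$. Consider the property that, for every $\sigma>0$, some estimators satisfy*
$$\mathbf E\,\mathcal E(\hat f_n)\le(1+o(1))\,\mathcal E_*+o(e_n)\quad\text{uniformly in }f_0.\tag{4}$$

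(i) *If $\Phi_n(\delta,a)=o(e_n)$ for all fixed $\delta$ and $a$, the property holds with estimators taking values in $F_n$.*

(ii) *If the property holds, then $\Phi_n(\delta,aQ_n^{-\alpha})=o(e_n)$ for all fixed $\delta$, $a$ and $\alpha>0$.*

*When $Q_n$ is bounded, the condition in (i) is therefore necessary and sufficient.*

*Proof.* For (i), apply the second part of Theorem 4.1, with $\delta=\delta_n$ decreasing to zero sufficiently slowly. For (ii), note that (4) implies $R_n(\delta')=o(e_n)$ for each $\delta'>0$. Apply Theorem 5.1 with $\ell\ge1/(s\alpha)$ and a sufficiently large fixed $\sigma$. □

For estimators in $F_n$, inequality (4) gives $\mathbf E\,\mathcal E(\hat f_n)/\mathcal E_*\to1$ whenever $\mathcal E_*\ge e_n$.

### 5.1. Dependence on the dictionary

The quantity $Q$ cannot be deleted from Theorem 5.1. A signal may be hidden at each amplitude separately, while its small entries reveal the positions of its large ones.

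**Lemma 5.1.** *Let the errors be double Pareto with $s>2$ and any fixed scale $\sigma$. For every $0<\delta\le1$, the ratio*
$$\mathcal S(1/2,1)\big/\big(R(\delta)+\sigma^2\big)$$
*is unbounded over sample sizes and finite dictionaries.*

We do not claim that the form of the dependence on $Q$ in (3) is the best possible.

## 6. Special cases

### 6.1. Two-valued candidates

Let $F=\{t1_A:A\in\mathcal A\}$, where $t>0$ and $\mathcal A$ is a family of sets. Then $Q=1$, and (1) holds with $\ell=1$. Moreover, the selector term can be evaluated by counting.

A family of sets is called *$q$-small* if each of its members contains a set from some family $\mathcal G$ with $\sum_{I\in\mathcal G}q^{|I|}\le1/2$. The largest such $q$ is its expectation threshold.

For $A_0\in\mathcal A$ and an integer $m\ge1$, let $\mathcal B(A_0,\delta,m)$ consist of the sets $B$ for which some $A\in\mathcal A$ satisfies
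$$B\subset A\triangle A_0,\qquad|B|\ge m\vee\delta|A\triangle A_0| .$$
Let $m(\delta,q)$ be the largest $m$ for which one of these families is not $q$-small, or zero if there is no such $m$.

**Lemma 6.1.** *With $q:=\frac\delta{32}(1\wedge(a/t)^s)$ and absolute constants $c,C$,*
$$c\,m(C\delta,q)\ \le\ \delta\,\mathcal S(\delta,a)/t^2\ \le\ C\big(m(\delta/2,q)+1\big).$$

The left inequality uses the theorem of Park and Pham [17]. Thus a union bound still determines the remainder, but it has to run over parts of the differences between candidates.

### 6.2. Spikes and blocks

Let the errors be symmetric with regular power tails. Let $\mathcal A$ consist of the empty set and $k$ disjoint blocks of $m$ observations, and let $q$ be as above.

The supremum in Definition 3.1 is at most $2mt^2/\delta$. It is positive only if some block has at least $j:=\lceil\delta m\rceil$ covered points, which has probability at most $k(eq/\delta)^j$. Hence
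$$\mathcal S(\delta,a)\le\frac{2mt^2}\delta\min\big\{1,\ k(a/t)^{s\delta m}\big\}.\tag{5}$$
Conversely, suppose that $\delta\le1/2$ and $kq^{\lceil2\delta m\rceil}\ge1$. With probability at least $1-e^{-1}$, some block then has at least $2\delta m$ covered points. Taking $f=0$ gives
$$\mathcal S(\delta,a)\ge mt^2/2.\tag{6}$$

**Spikes.** Take $m=1$, $\delta=1/2$ and $a=c\sigma$, and choose $t$ so that $q=1/k$. For large $k$, Theorem 5.1 and (6) give
$$R(1/32)\ge c\,\sigma^2k^{2/s}.$$
For $k=\sqrt n$, division by $n$ gives the order $n^{-(s-1)/s}$ found for least squares in [14, Lemma 5.2]. With this leading constant, no estimator avoids it.

**Blocks.** Take $m=\lceil\log k\rceil$. For all sufficiently small $\delta$, and for $k$ large depending on $\delta$,
$$e^{c/\delta}\sigma^2\log k\ \le\ \sup_{t>0}R(\delta)\ \le\ e^{C/\delta}\sigma^2\log k .\tag{7}$$
Indeed, if $s\delta m\ge4$ and $t\ge ae^{2/(s\delta)}$, the minimum in (5) is at most $(a/t)^2$. So $\mathcal S(\delta,a)\le2ma^2e^{4/(s\delta)}/\delta$ for all $t$. In the other direction, choose $t$ so that $q=e^{-1/(4\delta)}$, and use (6). Both bounds in (7) now follow from (1), since powers of $\delta$ are absorbed by the exponentials.

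The price of a leading constant $1+\delta$ is therefore exponential in $1/\delta$ in this example. For fixed $\delta$, the remainder nevertheless has the Gaussian order $\log k$.

Least squares selection does not attain this order. Let $f_0=0$ and $t=\sigma k^{1/s}/m$. By symmetry, each block sum of errors exceeds $mt/2$ with probability at least $\frac12\mathbf P(\epsilon_1>mt/2)\ge c/k$. When this happens for some block, a nonzero candidate is selected. The risk of least squares is thus at least $c\sigma^2k^{2/s}/\log k$.

## 7. Proofs

### 7.1. Proofs for Section 2

**Proof of Lemma 2.1.** For real $x,x'$, define
$$\varphi_x(y):=\int_1^2\varphi(y-xz)\,dz,\qquad\chi(x,x'):=\int\frac{\varphi_x\varphi_{x'}}\varphi .$$
Then $\chi(x,0)=\chi(0,x)=1$. We first show that
$$\chi(x,x')\le C\big(1+|x|^s\,1\{|x'|\ge|x|/8\}\big).\tag{8}$$

Outside $D_x:=\{y:|x|/2\le|y|\le4|x|\}$, we have $|y-xz|\ge|y|/2$ for $1\le z\le2$, and so $\varphi_x\le C\varphi$. If $|x|\le1$, this last inequality holds everywhere. If $|x|>1$, then on $D_x$ we have $\varphi_x\le1/|x|$ and $\varphi\ge c|x|^{-1-s}$. Thus $\varphi_x/\varphi\le C(1+|x|^s)$ in all cases, which proves (8) when $|x'|\ge|x|/8$.

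Otherwise $D_x$ and $D_{x'}$ are disjoint. Then $\varphi_x\varphi_{x'}/\varphi\le C(\varphi_x+\varphi_{x'})$, and (8) follows again.

Let $\pi$ be the law of $v$, and let $\mathbf E_0$ denote expectation when the observation is $Y=\epsilon$. Put
$$L_v:=\prod_i\frac{\varphi_{v_i}(Y_i)}{\varphi(Y_i)},\qquad L:=\int L_v\,\pi(dv).$$
Since $\pi(\{0\})\ge1/2$, we have $L\ge1/2$.

Given $Y=u+\epsilon$, let $(v',u')$ be a conditionally independent copy of $(v,u)$. Write $S,S'$ for the supports of $v,v'$. The law of $(v,v')$ has density
$$\mathbf E_0\frac{L_vL_{v'}}L\le2\prod_{i\in S\cap S'}\chi(v_i,v_i')\tag{9}$$
with respect to $\pi\otimes\pi$. By exchangeability and (a), for every $\gamma>0$,
$$\begin{aligned}\mathbf E\|\mathbf E(u\mid Y)\|^2&=\mathbf E\langle u,u'\rangle\le\mathbf E\|u_{S\cap S'}\|^2\\&\le4B\gamma\,\mathbf E\|v\|^2+4\,\mathbf E\big[\|v\|^2\,1\{|S\cap S'|>\gamma|S|\}\big].\end{aligned}\tag{10}$$

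Now fix $v\ne0$, and draw $v'$ from $\pi$ together with its uniform variables $U_i'$. For $i\in S$, (8) and (b) give
$$\chi(v_i,v_i')\,1\{v_i'\ne0\}\le C\,1\{U_i'<\eta\}+C|v_i|^s\,1\{U_i'<8^s\eta|v_i|^{-s}\}.$$
The right-hand sides are independent, with means at most $C_1\eta$ for a constant $C_1$. Sum over the possible values of $S\cap S'$, using (9). The last expectation in (10) is then at most
$$2\int\|v\|^2\sum_{k>\gamma|S|}\binom{|S|}k(C_1\eta)^k\,\pi(dv)\le2\,\mathbf E\|v\|^2\sum_{k\ge1}\Big(\frac{eC_1\eta}\gamma\Big)^k .$$

Take $\gamma=\sqrt{\eta/B}$. If $eC_1\sqrt{B\eta}\le1/2$, the result follows, as $\|v\|\le\|u\|$. Otherwise it follows from Jensen's inequality, after enlarging $C$. □

### 7.2. Proofs for Section 3

**Proof of Lemma 3.1.** Put $x:=r^2/a^2\ge1$. For $\rho\ge r$ we have $\log N(\rho)\le\rho^2/a^2$.

The part of $F$ within distance $\rho$ of a point of $F$ is contained in $N(\rho)$ balls of radius $\rho/2$ centered in $F$. Iterate this from radius $2^kr$ down to radius $r/2$. Each final ball contains at most one point of $G(a)$. Hence at most $\exp(\frac434^kx)$ points of $G(a)$ are within distance $2^kr$ of $f$. Summing over shells,
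$$\sum_g\mathbf Ee^{\mu Z_g}\le e^{4x/3}+\sum_{k\ge1}\exp\big(-\tfrac234^kx\big)\le e^{2x}.$$
Jensen's inequality completes the proof. □

**Proof of Lemma 3.2.** If $K=4n$, the expression in braces is never positive. Suppose therefore that $K=16s_0^{-1}\log(2p)$.

Fix $h\ne0$, and put
$$M:=\frac{\delta\|h\|^2}{Ka^2},\qquad\mu:=\frac{1+s_0\log_+M}{Ma^2},\qquad q_i:=\mathbf P(i\in V(h)).$$
The function $(1+s_0\log_+x)/x$ is nonincreasing. For $i\in I(h)$ we have $h_i^2/a^2\le M$, so that $\mu h_i^2\le1+s_0\log_+(h_i^2/a^2)$. It follows that $q_ie^{\mu h_i^2}\le\delta/8$.

Let $Z:=\|h_{V(h)\cap I(h)}\|^2$. Using $e^x-1\le xe^x$, we get $\mathbf Ee^{\mu Z}\le\exp(\mu\delta\|h\|^2/8)$. Since $Ks_0\geq8$,
$$\mathbf P\big(Z>\delta\|h\|^2/4\big)\le\exp\big(-\tfrac K8(1+s_0\log_+M)\big)\le\frac{e^{-K/8}}{M\vee1}.$$
As $Z/\delta\le KMa^2/\delta^2$, this gives
$$\mathbf E\big(Z/\delta-\|h\|^2/4\big)_+\le Ke^{-K/8}a^2/\delta^2.$$
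Sum over $h$, and use $pKe^{-K/8}\le\frac12Ke^{-K/16}\le3$. □

### 7.3. Proofs for Section 4

Let $g_*$ minimize $\mathcal E$ over $G$, and let $r^2:=\bar a^2+\mathcal H(\bar a)$. Define
$$D_g:=|T_\nu(g,g_*)-\mathcal E(g)+\mathcal E(g_*)|,\qquad\mathbf Z_\nu:=\max_{g\in G}\big\{D_g-\nu\|g-g_*\|^2\big\}.$$

**Lemma 7.1.** *For $16\sqrt\delta\le\nu\le1/2$,*
$$\mathbf E\mathbf Z_\nu\le10\beta\,\mathcal E(g_*)+\frac\nu4\,\mathcal S(\delta,a)+\frac\nu{16}\,r^2 .$$

**Proof.** We have $\beta\le\nu/16$. Choose $C_0$ so that $(8\sigma/(\nu a))^s\le\delta/32$ and, in the centered case, $\mathbf E\epsilon_i^2\le a^2$. By (2), we may construct the errors so that $|\epsilon_i|\le\sigma U_i^{-1/s}$.

Write $h:=g-g_*$ and $\theta:=f_0-(g+g_*)/2$. Then
$$D_g=\Big|\sum_id_i\Big|,\qquad d_i:=2h_i\big([\theta_i+\epsilon_i]_{b_i}-\theta_i\big),$$
with $d_i:=0$ if $h_i=0$. We shall use $(|x|-b)_+\le x^2/(4b)$.

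*Coordinates with $|h_i|>a$.* If $|\epsilon_i|>\nu|h_i|/8$, then $i\in V(h)$. Therefore
$$\begin{aligned}|d_i|&\le2|h_i|\big\{(|\theta_i|-b_i)_++(|\epsilon_i|\wedge2b_i)\big\}\\&\le\frac\beta2\theta_i^2+\frac\nu4h_i^2+\frac\nu{4\delta}h_i^2\,1\{i\in V(h)\}.\end{aligned}$$

*Coordinates with $0<|h_i|\le a$.* We claim that
$$|\mathbf Ed_i|\le5\beta\theta_i^2+\beta h_i^2.\tag{11}$$
In the symmetric case, the function $x\mapsto\mathbf E[x+\epsilon_i]_{b_i}$ vanishes at zero and has derivative $\mathbf P(|x+\epsilon_i|<b_i)$ almost everywhere. This derivative lies in $[0,1]$. It is at least $1-\beta$ for $|x|\le b_i/2$, since $(2\sigma/b_i)^s\le\delta/32\le\beta$. Hence
$$|\mathbf Ed_i|\le2|h_i|\big(\beta|\theta_i|+2\theta_i^2/b_i\big),$$
which implies (11). In the centered case,
$$|\mathbf Ed_i|\le|h_i|\,(\theta_i^2+a^2)/(2b_i)\le\beta(\theta_i^2+h_i^2)/2 .$$

Let $W_g$ be the sum of $d_i-\mathbf Ed_i$ over these coordinates, and put $\mu:=\nu\beta^2/(16a^2)$. Then
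$$\mathbf Ee^{\pm\mu W_g}\le\exp\big(2\mu^2a^2\|h\|^2/\beta^2\big).$$
In the symmetric case this is Hoeffding's lemma. In the centered case it follows from $e^x\le1+x+x^2$ for $|x|\le1$, because $\mu|d_i-\mathbf Ed_i|\le4\mu a^2/\beta\le1$ and $\operatorname{var}(d_i)\le4a^2h_i^2$.

Since $\nu\beta=16\delta$, we obtain
$$\mathbf E\exp\big(\mu(\pm W_g-\tfrac\nu4\|h\|^2)\big)\le\exp\big(-8\|h\|^2/\bar a^2\big).$$
Apply Lemma 3.1 for each sign, noting that $\mu\bar a^2=64/\nu$ and that both maxima are nonnegative. This gives
$$\mathbf E\max_g\big\{|W_g|-\tfrac\nu4\|h\|^2\big\}\le\nu r^2/16 .$$

Finally, $\|\theta\|^2\le2\mathcal E(g_*)+\|h\|^2/2$. Adding the coordinate bounds yields
$$D_g-\nu\|h\|^2\le10\beta\mathcal E(g_*)+\frac\nu4\Big\{\frac1\delta\|h_{V(h)}\|^2-\|h\|^2\Big\}+\Big\{|W_g|-\frac\nu4\|h\|^2\Big\}.$$
Take maxima and expectations. □

**Proof of Theorem 4.1.** Since $G$ is an $r$-net of $F$,
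$$\mathcal E(g_*)\le(1+\delta)\mathcal E_*+2r^2/\delta .\tag{12}$$

Antisymmetry gives $\sum_{g'}w_{g'}J(w,g')=0$ for every $w$. As $J$ is continuous and convex in $w$, the minimax theorem shows that $\max_{g'}J(\hat w,g')\le0$. We use this at $g'=g_*$, together with $\mathcal E(f_w)=\sum_gw_g\mathcal E(g)-\mathcal V(w)$:
$$\begin{aligned}\mathcal E(\hat f)-\mathcal E(g_*)&\le\sum_g\hat w_gD_g-\tfrac12\mathcal V(\hat w)-\tfrac12\|\hat f-g_*\|^2\\&=\sum_g\hat w_g\big(D_g-\tfrac12\|g-g_*\|^2\big)\le\mathbf Z_{1/2}.\end{aligned}$$
Lemma 7.1, with $\beta=32\delta$, and (12) give the first assertion.

For the second, let $\nu=16\sqrt\delta\le1/8$. The criterion defining $\tilde f$ is at most $\mathbf Z_\nu$ at $g_*$. Hence $T_\nu(\tilde f,g_*)\le\mathbf Z_\nu+\nu\|\tilde f-g_*\|^2$, and
$$\mathcal E(\tilde f)-\mathcal E(g_*)\le2\mathbf Z_\nu+2\nu\|\tilde f-g_*\|^2\le2\mathbf Z_\nu+4\nu\big(\mathcal E(\tilde f)+\mathcal E(g_*)\big).$$
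Rearrange, and apply Lemma 7.1, with $\beta=\sqrt\delta$, and (12). □

### 7.4. Proofs for Section 5

#### 7.4.1. Preparatory lemmas

**Lemma 7.2.** *Under regular power tails, $\mathcal H(a)\le CR(\delta)$ for all $\delta>0$ and $a\le c\sigma$.*

**Proof.** The Kullback–Leibler divergence between two shifts of $\varphi$ at distance $x$ is at most $Cx^2$. For $|x|\ge1$ this follows directly from the Lipschitz condition on $\log\varphi$. For $|x|<1$, bound it by the $\chi^2$-divergence, which is at most $(e^{C|x|}-1)^2$.

Suppose that $a^2\log N(r)\ge r^2>0$. There are $N(r)\ge2$ points of $F$ with mutual distances in $(r/2,2r]$. The divergences between the corresponding laws of $Y$ are at most $C(a/\sigma)^2\log N(r)$. For $c$ small enough, the two-point bound and Fano's method [19, Theorems 2.2 and 2.5] show that every estimator has risk at least $r^2/C$ at one of these points. There $\mathcal E_*=0$. □

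**Lemma 7.3.** *Let $f\in F$, $a_1>0$ and $a_2:=32a_1/\sqrt\delta$. Then*
$$\mathbf E\sup_{h\in F-f}\Big\{\frac1\delta\sum_{i:\,U_i<\delta/32}(h_i^2\wedge a_1^2)-\frac14\|h\|^2\Big\}\le\frac3\delta\big(a_2^2+\mathcal H(a_2)\big).$$

**Proof.** Put $r^2:=a_2^2+\mathcal H(a_2)$. Given $h$, choose $g\in G(a_2)$ such that $h':=g-f$ satisfies $\|h-h'\|\le r$. The expression in braces is at most $2Z_g/\delta+2r^2/\delta+r^2/4$, where
$$Z_g:=\sum_{i:\,U_i<\delta/32}(h_i'^2\wedge a_1^2)-\frac\delta{16}\|h'\|^2 .$$
Take $\mu:=1/(2a_1^2)$. Since $e^x-1\le3x/2$ on $[0,1/2]$,
$$\mathbf Ee^{\mu Z_g}\le\exp\big(-\mu\delta\|h'\|^2/64\big)=\exp\big(-8\|h'\|^2/a_2^2\big).$$
Lemma 3.1 gives $\mathbf E\max_gZ_g\le\delta r^2/256$, and the result follows. □

#### 7.4.2. Main proof

**Proof of Theorem 5.1.** Put
$$\omega:=2\ell/\delta,\qquad B:=\big(Q_0\wedge(K/\delta)\big)^{1/\ell}\le CQ^{1/\ell}/\delta .$$
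Take $\eta:=c_1/(B\omega^2)$, with $c_1\le1$ so small that the factor in Lemma 2.1 is at most $1/(16\omega)$. Let $a_1:=a\eta^{-1/s}$ and $a_2:=32a_1/\sqrt\delta$. If the constant in (3) is small enough, then $\omega a_1\le\sigma$, $a_2\le\sigma$, and Lemma 7.2 applies to $a_2$.

*Step 1: removing small and flat coordinates.* Fix $f\in F$ and a finite set $H\subset F-f$ containing zero. By monotone convergence, it suffices to bound the expectation in Definition 3.1 with the supremum restricted to $H$. Define
$$V'(h):=\{i\in V(h)\setminus I(h):\ |h_i|>a_1\},\qquad\mathbf Z:=\max_{h\in H}\Big\{\frac1\delta\|h_{V'(h)}\|^2-\frac12\|h\|^2\Big\}.$$
Lemmas 3.2 and 7.3 give
$$\mathbf E\max_{h\in H}\Big\{\frac1\delta\|h_{V(h)}\|^2-\|h\|^2\Big\}\le\mathbf E\mathbf Z+\frac{3a^2}{\delta^2}+\frac3\delta\big(a_2^2+\mathcal H(a_2)\big).\tag{13}$$

*Step 2: a prior distribution.* Let $h$ be the first maximizer in the definition of $\mathbf Z$, in a fixed ordering of $H$. The numbers $h_i^2$, $i\in V'(h)$, are within a factor $B^\ell$ of each other. Divide $V'(h)$ into $\ell$ groups, in each of which they are within a factor $B$. Let $S$ be a group with the largest value of $\|h_S\|^2$. Then
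$$\omega\|h_S\|^2\ge\frac2\delta\|h_{V'(h)}\|^2=\|h\|^2+2\mathbf Z.\tag{14}$$

According to an independent fair coin, set $v:=\omega h_S/\sigma$ or $v:=0$. Condition (a) of Lemma 2.1 holds by construction. If $v_i\ne0$, then
$$U_i<(a/|h_i|)^s=\eta\,(a_1/|h_i|)^s\le\eta\,(1\wedge|v_i|^{-s}),$$
because $|h_i|>a_1$ and $\omega a_1\le\sigma$. So condition (b) holds as well.

Put $u_i:=\sigma\zeta_iv_i$ and $f_0:=f+u$, and generate the observations with independent errors. The Bayes risk is $\mathbf E\|u\|^2-\mathbf E\|\mathbf E(u\mid Y)\|^2$. By Lemma 2.1, every estimator therefore satisfies
$$\mathbf E\|\hat f-f_0\|^2\ge\Big(1-\frac1{16\omega}\Big)\mathbf E\|u\|^2.\tag{15}$$

*Step 3: the oracle.* Suppose that $u\neq0$. Then $\langle u,h\rangle\ge\omega\|h_S\|^2$ and $\|u\|^2\le4\omega^2\|h_S\|^2$. Since $f+h\in F$ and $\mathbf Z\ge0$, (14) implies
$$\mathcal E_*\le\|u-h\|^2\le\|u\|^2-\omega\|h_S\|^2\le\Big(1-\frac1{4\omega}\Big)\|u\|^2.$$
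If $u=0$, then $\mathcal E_*=0$ and the last bound holds too. Together with (15), this gives
$$R\Big(\frac1{8\omega}\Big)\ge\frac{\mathbf E\|u\|^2}{16\omega}\ge\frac\omega{32}\,\mathbf E\|h_S\|^2\ge\frac1{16}\,\mathbf E\mathbf Z .$$

Here $1/(8\omega)=\delta/(16\ell)$. Insert this bound in (13). Since $a/\delta\le\sigma$ and $a\le a_2\le\sigma$, Lemma 7.2 bounds the remaining terms of (13) and of $\Phi$ as required. □

#### 7.4.3. Proof of Lemma 5.1

Fix an integer $J\ge2$, and let the integer $M$ tend to infinity. Constants in this proof may depend on $J$, $\sigma$ and $\delta$. For $1\le j\le J$, put
$$m_j:=M^j,\qquad t_j^2:=M^{J+1-j},\qquad q_j:=t_j^{-s}/64,\qquad E:=m_jt_j^2=M^{J+1}.$$

*The dictionary.* The coordinates are divided into disjoint cells. A cell of level $j$ has $\lceil2m_j/q_j\rceil$ coordinates. There is one cell of level 1. For $j<J$, each subset of size $m_j$ of a cell of level $j$ has its own cell of level $j+1$ attached to it. The number of cells of level $j$ is $\exp(O(M^{j-1}\log M))$.

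A path is a sequence $S_1,\dots,S_J$ with $|S_j|=m_j$, where $S_1$ lies in the first cell and $S_{j+1}$ lies in the cell attached to $S_j$. Let $F$ consist of zero and the vectors $\sum_jt_j1_{S_j}$.

With probability tending to one, a given cell of level $j$ has at least $m_j$ coordinates with $U_i<q_j$. Choosing $S_1,S_2,\dots$ successively, we find a completely covered path with probability tending to one. Hence
$$\mathcal S(1/2,1)\ge(1-o(1))JE.$$

*The estimator.* Flag a cell $A$ of level $j$ if
$$\#\{i\in A:|Y_i|>t_j/4\}\ge|A|\,\mathbf P(|\epsilon_1|>t_j/4)+m_j/(2J).$$
Let $\hat I$ be the union, over all flagged cells, of the sets $S_1,\dots,S_{j-1}$ leading to the cell. For a coordinate $i\in\hat I$ of level $j$, let $\hat f_i$ be the projection of $Y_i$ onto $[0,t_j]$. Put $\hat f_i:=0$ elsewhere.

Define
$$\pi_j(x):=\mathbf P(|x+\epsilon_1|>t_j/4)-\mathbf P(|\epsilon_1|>t_j/4).$$
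This function is even, and it is nonnegative because the density is symmetric and unimodal. Its second derivative is $o(t_j^{-2})$ on $|x|\le t_j/8$. For large $M$, therefore, $\pi_j(x)\le64x^2/t_j^2$ for all $x$. Also $\pi_j(x)\ge3/4$ for $x\ge t_j/2$.

Call a cell $A$ quiet if $\sum_{i\in A}\pi_j(f_{0,i})\le m_j/(4J)$, and loud if this sum is at least $3m_j/(4J)$. We have $|A|\,\mathbf P(|\epsilon_1|>t_j/4)=O(m_j)$. By Chernoff's inequality, a quiet cell is flagged, or a loud cell is missed, with probability at most $e^{-cm_j}$. The expected total number of such mistakes is thus at most $e^{-c'M}$, uniformly in $f_0$.

*The risk.* Let $h$ be the best candidate. Then $|\hat f_i-f_{0,i}|\le|h_i-f_{0,i}|+x_i$, where
$$x_i:=\begin{cases}|\epsilon_i|\wedge t_1&\text{if }i\in\hat I,\\ h_i\,1\{f_{0,i}\ge h_i/2\}&\text{otherwise.}\end{cases}$$
Consequently $\mathcal E(\hat f)\le(1+\delta/2)\mathcal E_*+3\|x\|^2/\delta$.

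Consider first the coordinates outside $\hat I$. They contribute nothing if $h=0$. Otherwise, let $j_0$ be the deepest flagged level on the path of $h$, or zero if there is none. The sets $S_j$ with $j<j_0$ lie in $\hat I$, and level $j_0$ contributes at most $E$. If there is no mistake, the deeper cells on the path are not loud. Each then has fewer than $m_j/J$ coordinates with $f_{0,i}\ge t_j/2$, and contributes at most $E/J$. Thus
$$\mathbf E\sum_{i\notin\hat I}x_i^2\le2E+JEe^{-c'M}.$$

Each flagged cell adds at most $2M^{J-1}$ coordinates to $\hat I$, and these are determined by the cell. A cell $A$ that is not quiet has $\sum_{i\in A}f_{0,i}^2\ge E/(256J)$. Hence
$$\mathbf E\sum_{i\in\hat I}x_i^2\le2M^{J-1}\Big(t_1^2e^{-c'M}+\frac{256J\|f_0\|^2}E\,\mathbf E\epsilon_1^2\Big)=o(1)\big(1+\|f_0\|^2\big).$$

Since $\|f_0\|^2\le2\mathcal E_*+2JE$, we obtain $R(\delta)\le7E/\delta$ for large $M$. The ratio in the lemma is then at least $J\delta/8$, and $J$ is arbitrary. □

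### 7.5. Proofs for Section 6

**Proof of Lemma 6.1.** Let $V:=\{i:U_i<q\}$. For $A_0\in\mathcal A$, put
$$Z:=\max\big\{|V\cap D|-\delta|D|:\ D=A\triangle A_0,\ A\in\mathcal A\big\}\ge0 .$$
Then $\delta\mathcal S(\delta,a)/t^2=\max_{A_0}\mathbf EZ$.

We use the following case of the theorem of Park and Pham [17]. There is an absolute constant $L$ such that every family $\mathcal B$ of nonempty sets that is not $q$-small satisfies
$$\mathbf E\max_{B\in\mathcal B}\frac{|V\cap B|}{|B|}\ge\frac1L .$$

Let $m:=m(4L\delta,q)$, and suppose that $m\ge1$. Choose $A_0$ such that $\mathcal B(A_0,4L\delta,m)$ is not $q$-small. With probability at least $1/(2L)$, one of its members satisfies $|V\cap B|\ge|B|/(2L)$. In that case $Z\ge|B|/(4L)\ge m/(4L)$. This proves the lower bound.

For the upper bound, fix any $A_0$ and let $m:=m(\delta/2,q)+1$. Let $\Omega$ be the collection of sets that contain no member of $\mathcal B(A_0,\delta/2,m)$. This family is $q$-small, so $\mathbf P(V\in\Omega)\ge1/2$.

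Suppose that $Z\ge z\ge2m$, and let $D$ attain the maximum. Then $k:=|V\cap D|\ge z\vee\delta|D|$. Every $V'\in\Omega$ has $|V'\cap D|<m\vee(\delta|D|/2)\le k/2$, so it misses at least half of $V\cap D$. The convex distance $d(V,\Omega)$ is therefore at least $\sqrt k/2\ge\sqrt z/2$.

Talagrand's inequality [18] states that $\mathbf P(V\in\Omega)\,\mathbf P(d(V,\Omega)\ge x)\le e^{-x^2/4}$. Hence $\mathbf P(Z\ge z)\le2e^{-z/16}$ for $z\ge2m$, and $\mathbf EZ\le2m+32$. □

## References

[1] Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Ann. of Math.* 194.

[2] Baraud, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields* 117.

[3] Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

[4] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.

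[5] Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.* 49.

[6] Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40.

[7] Dalalyan, A. and Tsybakov, A. B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning* 72.

[8] Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021). Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194.

[9] Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.

[10] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

[11] Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

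[12] Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. COLT*.

[13] Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* 22.

[14] Mitchell, C. and van de Geer, S. (2008). Optimal oracle inequalities for model selection. arXiv preprint.

[15] Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. arXiv:2209.11347.

[16] Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* 69.

[17] Park, J. and Pham, H. T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. of Math.* 199.

[18] Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.

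[19] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
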